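\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\SNR}{\textsf{SNR}}
\newcommand{\err}{\mathrm{err}_\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Recovering linear latent features from the distribution of pairwise correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The shape of the histogram of pairwise correlations reflects the number of latent features in a data set. We ask how much more the histogram contains. For $N$ variables driven by $m$ Gaussian linear latent features and observed $T$ times in noise, we prove that the answer changes abruptly at $T\approx N^2m^3$, up to logarithmic factors, for every $m$ from $2$ to $N/\mathrm{polylog}(N)$. Above this threshold, the unlabeled histogram determines the loadings of almost all variables, up to a rotation and a relabeling, to the same order of accuracy as the labeled data. Below it, no estimator improves on a blind guess by more than a constant factor. The information resides in the fluctuations from bin to bin. It survives when the histogram is Gaussian in shape and a typical bin merges polynomially many correlations. When $m$ is proportional to $N$, we show that a strictly larger power of $N$ is required.
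\end{abstract}

\maketitle

{\em Introduction.}
Experiments in neuroscience, genomics and ecology follow thousands of variables at once, and the recordings are often driven by far fewer latent features. Such features are usually sought in the eigenvalues and eigenvectors of the correlation matrix. Fleig and Nemenman~\cite{FN} drew attention to a cruder observable, the distribution of the entries of this matrix. For $N$ variables, $T$ observations and $m$ random linear features, they approximated it by a symmetric Beta distribution whose shape depends on $m$. They proposed using it to estimate $m$ and to check the model. They also noted that the shape becomes Gaussian, and less informative, as $m$ grows.

How much of the latent structure does this distribution hold? A histogram forgets which two variables produced each correlation, so one might expect it to retain only a few parameters of the ensemble. Results for exact data point the other way. A generic set of $N\ge m+2$ points in $\mathbb R^m$ is determined by the unordered list of its distances~\cite{BK}. There are related theorems for incomplete lists~\cite{GTT}, for inner products~\cite{BEM}, and for low-rank matrices with shuffled entries~\cite{Tsakiris}. These arguments are algebraic, and they do not say how much noise can be tolerated.

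The noisy problem also arises when a nanostructure is inferred from its pair distribution function~\cite{Juhas}, and a recent account describes it as largely unresolved~\cite{ES}. In one dimension, local convergence of a gradient method is known~\cite{HD}, as is recovery of random points on a grid polynomially finer than $N^{-2}$, where individual distances are resolved~\cite{JH}. We know of no published noise threshold in higher dimension, and in particular none when the dimension grows with $N$.

In this Letter, we find the threshold for the model of Ref.~\cite{FN}, with its own dependent sampling noise. The result covers all $m$ from a constant to nearly $N$. We state it and explain its mechanism in the main text, and give complete proofs in the Appendices.

{\em The model and its limits.}
The data matrix is
\begin{equation}
\mathbf X=\mathbf U\mathbf V+\sigma\mathbf R ,
\end{equation}
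where $\mathbf U$, $\mathbf V$ and $\mathbf R$ have sizes $T\times m$, $m\times N$ and $T\times N$, and independent standard Gaussian entries. We keep $\SNR=m/\sigma^2\in(0,\infty)$ fixed as $N\to\infty$. Writing $X_p$ and $v_p$ for the columns of $\mathbf X$ and $\mathbf V$, the correlations and the normalized loadings are
\begin{equation}
c_{pq}=\frac{\ip{X_p}{X_q}}{|X_p||X_q|},\qquad
w_p=\frac{v_p}{\sqrt{|v_p|^2+\sigma^2}} .
\end{equation}
Given $\mathbf V$, the entry $c_{pq}$ is the sample correlation of $T$ independent Gaussian pairs, so that
\begin{equation}\label{eq:noise}
c_{pq}=\ip{w_p}{w_q}+O_P(T^{-1/2}).
\end{equation}
Here $O_P$ and $o_P$ denote orders in probability. We write w.h.p.\ for ``with probability tending to one.''

The observer sees the values $c_{pq}$, $p<q$, without their indices. The loadings can then be found only up to a rotation and a relabeling. For an estimate $\hat w$, let $\err(\hat w)$ be the least $r$ such that, for some orthogonal matrix $O$ and some permutation $\pi$,
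\begin{equation}
|\hat w_{\pi(p)}-Ow_p|\le r\ \text{ for at least $(1-\varepsilon)N$ indices $p$.}
\end{equation}

There are two reference scales for this error. If $\mathbf U$ and the labeled data are known, the posterior covariance of $v_p$ is $(\mathbf I+\mathbf U^\top\mathbf U/\sigma^2)^{-1}$. For $T\gg m$, this leaves an uncertainty of order $\sqrt{m/T}$ in $w_p$. With no data at all, an independent draw of the loadings has error $O_P(N^{-1/m})$. To see this, cut the unit ball into at most $\delta N$ cells of diameter $O((\delta N)^{-1/m})$ and pair the points within cells. On average only $O(\sqrt\delta N)$ points are left over.

{\em Threshold for recovery.}
The correlations spread over a range of order $m^{-1/2}$ and are blurred on the scale $T^{-1/2}$. The histogram therefore has about $\sqrt{T/m}$ resolvable bins, while there are about $Nm$ unknowns. These numbers are equal at $T=N^2m^3$. Our main result is that the error jumps from one reference scale to the other at this point.

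\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ with the following property. Fix $\SNR$, $\varepsilon\in(0,1)$ and $A>1$, and let $3N\le T\le N^A$.

(a) Suppose that $2\le m\le N/(\log N)^\kappa$ and
\[
T\ge N^2m^3(\log N)^\kappa .
\]
Let $\hat w$ be drawn from the posterior of the loadings given the histogram with bin width $T^{-1/2}$. Then
\[
\err(\hat w)=O_P\big(\sqrt{m/T}\big).
\]

(b) Suppose that $2\le m=o(N)$ and
\[
T\le N^2m^3/(\log N)^{10}.
\]
There is $c>0$ such that every estimator based on the exact unordered list of correlations has $\err(\hat w)\ge cN^{-1/m}$ w.h.p. If also $m/\log N\to\infty$ and all $|\hat w_p|\le1$, then
\[
\max_{O,\pi}\frac1N\sum_p\ip{\hat w_{\pi(p)}}{Ow_p}=o_P(1).
\]

(c) Suppose that $m/N\to q_V\in(0,1)$ and $T=N^{\tau+o(1)}$ with
\[
1<\tau<1+4/(1-q_V)^2 .
\]
If $\varepsilon$ is small enough in terms of $q_V$ and $\tau$, every estimator based on the exact unordered list has $\err(\hat w)\ge\sqrt{m/T}\,\log N$ w.h.p.
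\end{theorem}

For $m=N^\alpha$ with $0<\alpha<1$, the critical number of observations is thus $N^{2+3\alpha+o(1)}$. Below it, every estimate is asymptotically orthogonal to the truth. Just above it, the error is $N^{-1-\alpha+o(1)}$, although a typical bin holds $N^{1-\alpha+o(1)}$ correlations. Part (c) shows that the range of $m$ in (a) cannot be extended to any fixed fraction of $N$, because the exponent there exceeds $5$.

{\em Fine structure of the histogram.}
Part (a) rests on a uniqueness theorem for random points. For $x,x'\in\mathbb R^m$, put $t(x,x')=\ip x{x'}/\sqrt m$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. We call a law $\mu$ {\em admissible} if, for a constant $C_0$,
\begin{enumerate}
\item[(i)] $\mu\le C_0\gamma$, and $\mu$ is supported in $|x|^2\le C_0m$;
\item[(ii)] for independent $x,x'\sim\mu$, the density of $t(x,x')$ is a function of total variation at most $C_0$.
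\end{enumerate}

Fix a width $h$. From now on, a {\em bin} is an interval $[bh,(b+1)h)$, $b\in\mathbb Z$, contained in $\{1/\log N\le|t|\le\log N\}$. Let $\Phi(t)$ be the vector with one coordinate per bin, equal to $+1$ if $t$ is in the left half of that bin, $-1$ if it is in the right half, and $0$ otherwise. For a finite sequence of points, define
\begin{equation}
H(x)=\sum_{i<j}\Phi\big(t(x_i,x_j)\big).
\end{equation}
Taking differences between half-bins removes the smooth shape of the histogram and keeps its fluctuations. For $N$ random points, $|H(x)|$ is of order $N$.

\begin{theorem}\label{thm:rigid}
There is an absolute constant $\kappa'$ with the following property. Let $2\le m\le N/(\log N)^{\kappa'}$ and
\[
N^{-A}\le h\le\frac1{Nm(\log N)^{\kappa'}} .
\]
Let $x$ and $y$ each be an i.i.d.\ sample of size $N$ from an admissible law, with arbitrary dependence between the two samples. Suppose that $|H(x)-H(y)|=o_P(N)$. Then w.h.p.\ there are a permutation $\pi$, an orthogonal matrix $O$ and a set $S$ of $N-o(N)$ indices such that
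\[
\sum_{a\in S}|y_a-Ox_{\pi(a)}|^2\le CNmh^2,
\]
where $C$ depends only on $C_0$ and $A$.
\end{theorem}

A direct union bound over $y$ fails, because $y$ has as many degrees of freedom as $x$. We use instead that a random subset of $k$ points of $y$ has, after rescaling, the same average overlap with $H(x)$ as all of $y$. Such a subset is cheap to describe, and we show that its overlap comes from only $k\,\mathrm{polylog}(N)$ points of $x$. We then shrink both sets together until $k$ is slightly larger than $m$ ({\em Appendices~\ref{app:tails}} and {\em\ref{app:reduce}}). At that size the pairs of the subset occupy few bins. The remaining overlap can only be explained by a correspondence between individual points ({\em Appendix~\ref{app:identify}}).

The subsampling is in the spirit of Maurey's empirical method~\cite{Pisier}. Confining a large exceptional set by means of a small random part of it is an idea from the method of containers~\cite{BMS,ST}. Comparing points through the histograms of their rows is familiar from matching by distance profiles~\cite{HK}, although here the rows are not observed.

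{\em Appendix~\ref{app:noise}} shows that the sampling noise changes $H$ by $o_P(N)$. Theorem~\ref{thm:rigid} then applies to the true loadings and a posterior draw. For the lower bounds, {\em Appendix~\ref{app:lower}} shows that even the exact list is, in effect, a vector of about $\sqrt{T/m}$ counts together with randomness unrelated to the loadings.

{\em Discussion.}
The distribution of correlations carries two kinds of information. Its shape describes the ensemble, as in Ref.~\cite{FN}. Its fluctuations encode the particular loadings that were drawn, and they can be decoded almost as soon as there are more bins than unknowns. Thus a histogram of Gaussian shape may still determine the latent geometry.

For experiments with $T$ a moderate multiple of $N$, the relevant statement is Theorem~\ref{thm:main}(b). Such a histogram can be used to fit parameters of the ensemble. It cannot locate any fixed fraction of the loadings substantially better than chance.

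Our results have limitations. They determine the powers of $N$ and $m$ in the threshold but not the power of the logarithm, and the value of $\kappa$ given by the proof is very large. The estimator uses $m$ and $\SNR$, may miss a vanishing fraction of the variables, and is not known to be efficiently computable. For $m$ proportional to $N$ we have proved only a lower bound. We conjecture that its exponent, $1+4/(1-q_V)^2$, is sharp.

\appendix

\section{Notation and collisions between pairs}\label{app:prelim}

Appendices~\ref{app:prelim}--\ref{app:identify} prove Theorem~\ref{thm:rigid}. Put
\[
\ell=\log N,\quad L=\lceil\ell^6\rceil,\quad \Delta=L^{26},\quad \beta=\Delta^7 .
\]
We choose $\kappa'$ so that
\begin{equation}\label{eq:range}
m\le N/\beta^2,\qquad Nmh\le\beta^{-16}.
\end{equation}
Throughout, $N$ is large and $[N]=\{1,\dots,N\}$. The constants $c,C>0$ depend only on the fixed parameters, and never on $m$. We write $|\cdot|$ for the Euclidean norm and $x_J=(x_j)_{j\in J}$. A pair $\{i,j\}$ of $x$ {\em lies in} a bin if $t(x_i,x_j)$ does.

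\subsection{Preliminaries}

We use four published facts. Let $\mathbf G$ be an $n\times d$ standard Gaussian matrix with $n\ge d\ge2$.

(F1) $\Prob(s_{\min}(\mathbf G)\le u)\le\big(eu\sqrt n/(n-d+1)\big)^{n-d+1}$, where $s_{\min}$ is the least singular value (Ref.~\cite{HMT}, Proposition A.3).

(F2) With probability at least $1-2e^{-u^2/2}$, all singular values of $\mathbf G$ are within $\sqrt d+u$ of $\sqrt n$~\cite{DS}.

(F3) For $n\times d$ matrices $\mathbf A,\mathbf B$, there is an orthogonal $O$ with
$\|\mathbf B\mathbf B^\top-\mathbf A\mathbf A^\top\|_F\ge\frac12s_{\min}(\mathbf A)\|\mathbf B-\mathbf AO\|_F$ (Ref.~\cite{Tu}, Lemma 5.4).

(F4) For $r\le1$, the orthogonal group of $\mathbb R^m$ has an $r$-net in operator norm of size at most $(C/r)^{m^2/2}$~\cite{Szarek}.

Every centered Gaussian density is at most $\ell$ on $|t|\ge1/\ell$. Hence (i) gives, for every $u\in\mathbb R^m$ and every bin $b$,
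\begin{align}
\mu\{z:t(u,z)\in b\}&\le C\ell h,\label{eq:slab}\\
\mu\{z:|z-u|\le r\sqrt m\}&\le(Cr)^m.\label{eq:ball}
\end{align}
If a variable $t$ has a density of total variation $V$, comparison of the density with its shift by $h/2$ gives
\begin{equation}\label{eq:bv}
|\E\Phi(t)|_1\le hV .
\end{equation}

\subsection{Collisions}

\begin{lemma}\label{lem:coll}
Let $x$ be an i.i.d.\ sample from $\mu$, and let $k\le N$.

(a) $\E|H(x_{[k]})|^2\le Ck^2$, and $|H(x)|^2=\binom N2+o_P(N^2)$.

(b) With probability at least $1-e^{-c\ell^2}$, no bin contains more than $L$ pairs with a common index, or more than $L(k^2h+1)$ pairs of $x_{[k]}$.

(c) W.h.p., for all $j\ne j'$, at most $L(N^2h+1)$ of the pairs that meet $\{j,j'\}$ share a bin with another such pair.
\end{lemma}

\begin{proof}
(a) Write $\Phi_e$ for the term of $H$ that belongs to a pair $e$. By Eq.~\eqref{eq:bv}, $|\E\Phi_e|_1\le Ch$. Equal, adjacent and disjoint pairs contribute at most $k^2$, $Ck^3\ell h$ and $Ck^4h^2$ to the second moment. This proves the first claim.

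Put $\Psi_e=\Phi_e-\E\Phi_e$. Centering changes $H(x)$ by $O(N^2h)=o(N)$. A pair lies in some bin with probability $1-o(1)$, so $\sum_e|\Psi_e|^2=\binom N2+o_P(N^2)$. For $e\ne e'$, the integral of $|\Psi_e\cdot\Psi_{e'}|$ over a point that belongs to exactly one of them is at most $C\ell h$. Adjacent pairs therefore contribute $O_P(N^3\ell h)=o_P(N^2)$.

It remains to treat the sum of $\Psi_e\cdot\Psi_{e'}$ over disjoint pairs. A term of its second moment involves four pairs, and vanishes if one of them is disjoint from the other three. The surviving terms have at most six indices. Those with five or six are $O(\ell^2h^2)$, by two integrations as above, and those with four are $O(\ell h)$. The total is $o(N^4)$.

(b) Given $x_j$, the number of pairs containing $j$ in a given bin is binomial with mean at most $1$. It exceeds $\ell^2$ with probability at most $e^{-c\ell^2}$. For $r=\lceil\ell^2(k^2h+1)\rceil$, a given bin contains $r$ disjoint pairs of $x_{[k]}$ with probability at most $(Ck^2\ell h)^r/r!\le e^{-r}$. Outside these events it contains at most $2r\ell^2$ pairs of $x_{[k]}$. There are only $N^C$ bins and indices.

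(c) By Eq.~\eqref{eq:ball} and $m\ge2$, w.h.p.\ all distances $|x_j-x_{j'}|$ exceed $\sqrt m/(N\ell)$. Fix two points this far apart and reveal the others one at a time. Each new point creates two pairs. With conditional probability at most $CN\ell h$, they share a bin or one of them falls in an occupied bin. Each such step adds at most four colliding pairs. A binomial tail bound and a union bound finish the proof.
\end{proof}

\section{Sets determined by a few points}\label{app:tails}

For a vector $\alpha$ indexed by bins, put
\[
\theta(\alpha)=L\big(\sqrt{Nmh}\,|\alpha|+m|\alpha|_\infty\big).
\]
For $I\subset[N]$ and a union of bins $B$, define
\begin{align*}
D_1(I,\alpha)&=\Big\{z:\Big|\sum_{i\in I}\alpha\cdot\Phi(t(x_i,z))\Big|>\theta(\alpha)\Big\},\\
D_2(I,B)&=\big\{z:\#\{i\in I:t(x_i,z)\in B\}\ge m\big\}.
\end{align*}
We consider $D_2$ only when $|I|\le\beta mL^2$ and $B$ has at most $(\beta m)^2$ bins.

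\begin{lemma}\label{lem:tail}
W.h.p., all of these sets have $\mu$-measure at most $(|I|/N)e^{-m/\ell^4}$.
\end{lemma}

\begin{proof}
Put $f=\alpha\cdot\Phi$ and $Z(z)=\sum_{i\in I}f(t(x_i,z))$. With respect to Lebesgue measure, $\|f\|_2^2=h|\alpha|^2$ and $\|f\|_\infty=|\alpha|_\infty$.

{\em Case $m\le\ell^4$.} The bound $|I|/(eN)$ suffices. For $D_2$ it follows from Eqs.~\eqref{eq:range} and \eqref{eq:slab}, since $\mu(D_2)\le C|I|\beta^2m^2\ell h$.

For $D_1$, discard the $i$ with $|x_i|<1/(\ell\sqrt{C_0})$, whose terms vanish on the support of $\mu$. The others have $|x_i|/\sqrt m\ge c\ell^{-3}$. Now let $z\sim\gamma$, write $t_i=t(x_i,z)$, and let $\vartheta_{ij}$ be the angle between $x_i$ and $x_j$. Given $t_j$, the variable $t_i$ is Gaussian with standard deviation at least $c\ell^{-3}\sin\vartheta_{ij}$. By Eq.~\eqref{eq:bv}, every absolute row and column sum of the matrix $\E\,\Phi(t_i)\Phi(t_j)^\top$ is at most
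\[
C\ell^4h\min(1,h/\sin\vartheta_{ij}).
\]
The same bound then holds for its operator norm.

Given $x_i$, the minima for $j\ne i$ are independent. They have mean at most $Ch\ell\le1/N$, because $\Prob(\sin\vartheta_{ij}\le u)\le Cu$. By the Chernoff bound, w.h.p.\ their sum over $j$ is at most $C\ell$ for every $i$. Thus $\int Z^2d\mu\le C\ell^5h|\alpha|^2|I|$ for all $I$ and $\alpha$, and Chebyshev's inequality applies.

{\em Case $m>\ell^4$.} Let $d$ be the least even integer above $m/\ell^2$. The bound $C_0e^{-d}$ suffices. By (F2), except with probability $2(C_0N)^de^{-cm}$, any $d$ of the vectors $x_i/\sqrt m$ have a Gram matrix with spectrum in $[1/2,3/2]$. Consider the joint density of $v\le d$ distinct variables $t_i$ under $\gamma$. By Fourier inversion it is bounded by $C^v$, and so are its mixed derivatives of order at most one in each variable. In particular, by Eq.~\eqref{eq:range},
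\[
\gamma(D_2)\le\binom{|I|}d(C\beta^2m^2h)^d\le e^{-d}.
\]

For $D_1$, expand $Z^d$ and group the terms by the partition of $[d]$ that records which indices are equal. Integrate by parts in every variable that occurs only once. The primitive of $f$ vanishes at the ends of each bin, so its $L^1$ norm is at most $h\|f\|_1\le h\sqrt{2\ell}\,\|f\|_2\le\|f\|_2/N$. Each block of the partition has at most $N$ choices of index. Therefore
\[
\int Z^dd\gamma\le C^d\sum_{\text{partitions}}\ \prod_{\text{blocks }Q}u_{|Q|},
\]
where $u_1=\|f\|_2$ and $u_a=N\|f\|_2^2\|f\|_\infty^{a-2}$ for $a\ge2$. For any $\lambda>0$, the sum over partitions is at most $d!\,\lambda^{-d}\exp(\sum_au_a\lambda^a/a!)$. With $1/\lambda=\|f\|_\infty+\sqrt{N/d}\,\|f\|_2$, the exponent is at most $1+d$. Hence $\|Z\|_{L^d(\gamma)}\le Cd/\lambda\le\theta(\alpha)/e$, and Markov's inequality gives $\gamma(D_1)\le e^{-d}$.
\end{proof}

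Let $\mathcal N$ be an $hN^{-4}$-net of the support of $\mu$, with $|\mathcal N|\le N^{Cm}$. For a finite sequence $\zeta$ in $\mathcal N$, let $\#\zeta$ be its length, and let $B(\zeta)$ be the union of the bins that contain its pairs.

\begin{lemma}\label{lem:count}
W.h.p., for all $I$ and $\zeta$, each of $D_1(I,H(\zeta))$ and $D_2(I,B(\zeta))$ contains $x_j$ for at most $L(|I|+\#\zeta)$ indices $j\notin I$.
\end{lemma}

\begin{proof}
Put $s=|I|+\#\zeta$. Each set is determined by $x_I$ and $\zeta$, so it is independent of the other points. If its measure obeys the bound of Lemma~\ref{lem:tail}, it contains $sL$ of them with conditional probability at most
\[
\big(e^{1-m/\ell^4}/L\big)^{sL}\le e^{-sm\ell^2}.
\]
There are at most $e^{Csm\ell}$ choices of $(I,\zeta)$. Now sum over $s$.
\end{proof}

We also need that $x$ contains no large approximate linear image of another part of itself. Let $F$ be a list of at most $s_0=4m\Delta^3L^2$ elements $(i,z)$ of $[N]\times\mathcal N$. A sublist of length $2m$ defines a matrix $\mathbf A$ with rows $x_i$ and a matrix $\mathbf B$ with rows $z$. Let $\mathcal Q(F)$ be the set of products $(\mathbf A')^+\mathbf B'\mathbf B^+\mathbf A$ formed from two such sublists, where $^+$ denotes the pseudoinverse.

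\begin{lemma}\label{lem:copy}
W.h.p., for every $F$, there are fewer than $s_0L$ disjoint pairs $(j,j')$ of distinct indices, not occurring in $F$, such that $|x_{j'}-Qx_j|\le\beta^{11}mh$ for some $Q\in\mathcal Q(F)$.
\end{lemma}

\begin{proof}
We have $|\mathcal Q(F)|\le\binom{s_0}{2m}^2\le\beta^{4m}$. Condition on the points that occur in $F$. By Eq.~\eqref{eq:ball} and $m\ge2$, the expected number of such pairs is at most
\[
N^2\beta^{4m}(C\beta^{11}\sqrt m\,h)^m\le(C\beta^{15}Nmh)^m\le e^{-m}.
\]
Disjoint pairs are independent, so $s_0L$ of them occur with probability at most $e^{-ms_0L}$. There are at most $e^{Cms_0\ell}$ lists.
\end{proof}

\section{Reduction to a small set of variables}\label{app:reduce}

\subsection{Removing one point}

\begin{lemma}\label{lem:peel}
Assume the conclusion of Lemma~\ref{lem:count}. Let $\zeta\in\mathcal N^k$ and $f=H(\zeta)\cdot\Phi$, and let $J\subset[N]$ satisfy $kL^2\le|J|\le2kL^2$. Then some $j\in J$ has
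\[
\Big|\sum_{i\in J\setminus j}f(t(x_i,x_j))\Big|\le2L^2\theta(H(\zeta)).
\]
\end{lemma}

\begin{proof}
Suppose not, and write $\theta=\theta(H(\zeta))$. Form $I$ by keeping each element of $J$ independently with probability $L^{-2}$. Put $Z_j=\sum_{i\in I\setminus j}f(t(x_i,x_j))$, and let $\bar Z$ and $V$ be its mean and variance over $I$. Then $|\bar Z|>2\theta$ and $|f|\le\theta$. Hence
\[
\E Z_j^4\le8\bar Z^4+8(3V^2+\theta^2V)\le24(\E Z_j^2)^2 .
\]
The Paley--Zygmund inequality gives $\Prob(|Z_j|>\theta)\ge3/128$. This event is independent of whether $j\in I$. So on average $D_1(I,H(\zeta))$ contains at least $ckL^2$ points with indices outside $I$. Lemma~\ref{lem:count} bounds this average by $L(\E|I|+k)\le3kL$, a contradiction.
\end{proof}

\subsection{Shrinking both samples}

Round each $y_a$ to the nearest point of $\mathcal N$. This changes each $t(y_a,y_b)$ by at most $ChN^{-4}$, so by (ii) w.h.p.\ no pair enters or leaves a half-bin. By Lemma~\ref{lem:coll}(a) and the hypothesis of Theorem~\ref{thm:rigid}, w.h.p.
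\begin{equation}\label{eq:overlap}
H(x)\cdot H(y)\ge(1-o(1))\tbinom N2 .
\end{equation}
Let $\Omega$ be the event that these two statements hold, that Lemma~\ref{lem:coll}(b,c) with $k=N$ holds for both samples, and that Lemmas~\ref{lem:count} and \ref{lem:copy} hold for $x$. Then $\Prob(\Omega)\to1$.

Independently of $(x,y)$, delete the indices of $y$ one at a time in uniformly random order. Let $Y_k$ be the set that remains when $k$ are left. Marginally, $y_{Y_k}$ is an i.i.d.\ sample. Given $x$, $y$ and the earlier deletions, the mean of $H(y_{Y_k})/\binom k2$ is $H(y_{Y_{k+1}})/\binom{k+1}2$.

On $\Omega$ we construct sets $J_k\subset[N]$ for $k$ decreasing from $k_1=\lceil N/L^2\rceil$ to $\beta m$. Start with $J_{k_1}=[N]$. Given $J_{k+1}$ and $Y_k$, apply Lemma~\ref{lem:peel} with $\zeta$ equal to the rounded $y_{Y_k}$, and delete the least index that it allows. Repeat until $kL^2$ indices remain, which takes at most $L^2$ steps. Call the result $J_k$, and put
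\[
W_k=\mathbf 1_\Omega\,H(y_{Y_k})\cdot H(x_{J_k})\big/\tbinom k2 .
\]
By Eq.~\eqref{eq:overlap}, $\E W_{k_1}\ge1-o(1)$. Since $J_{k+1}$ is fixed before $Y_k$ is drawn,
\[
\E W_k\ge\E W_{k+1}-2L^4\,\E\theta(H(y_{Y_k}))\big/\tbinom k2 .
\]
Lemma~\ref{lem:coll}(a,b) gives
\[
\E\theta(H(y_{Y_k}))\le CL^2\big(k\sqrt{Nmh}+mk^2h+m\big).
\]
The losses therefore add up to at most
\[
CL^6\big(\ell\sqrt{Nmh}+Nmh+1/\beta\big)=o(1).
\]
From now on $k=\beta m$, $Y=Y_k$, $J=J_k$ and $W=W_k$. We have shown that
\begin{equation}\label{eq:W}
|J|=kL^2,\qquad \E W\ge1-o(1).
\end{equation}

\section{Identification of individual variables}\label{app:identify}

\subsection{Matching the rows}

We work on $\Omega$. For $j,a\in[N]$, let $\omega(j,a)$ be the fraction of $b\ne a$ for which the pair $\{a,b\}$ of $y$ shares a bin with some pair of $x$ containing $j$. For any $r\le2\Delta$ distinct indices $j_l$, or distinct indices $a_l$,
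\begin{equation}\label{eq:rows}
\sum_l\omega(j_l,a)\le1+o(1),\quad \sum_l\omega(j,a_l)\le1+o(1).
\end{equation}
Indeed, by Lemma~\ref{lem:coll}(b,c), at most $L^2(N^2h+2)$ indices $b$ are counted by both $\omega(j,a)$ and $\omega(j',a)$ when $j\ne j'$. This gives the first bound. For the second, all but $r^2L(N^2h+2)$ of the counted pairs lie in distinct bins, and the pairs containing $j$ occupy fewer than $N$ bins. In both cases the total error is $o(N)$ by Eq.~\eqref{eq:range}.

Call $(j,a)$ a {\em match} if $\omega(j,a)\ge1/\Delta$. By Eq.~\eqref{eq:rows}, every index of $x$ or $y$ is in fewer than $2\Delta$ matches. Also, the matches with $\omega\ge2/3$ form a partial bijection. Extend it to a permutation $j=\pi(a)$, which does not depend on $Y$.

Let $\mathcal P$ be the set of matches $(j,a)$ with $a\in Y$, so that $|\mathcal P|\le2\Delta k$. A {\em frame} is a set of $2m$ elements of $\mathcal P$ with distinct first indices and distinct second indices. It defines a matrix $\mathbf A$ with rows $x_j$ and a matrix $\mathbf B$ whose rows are the rounded $y_a$. Call $Y$ {\em typical} if the following hold.

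(T1) No bin contains more than $2L$ pairs of $y_Y$.

(T2) For all $j\in[N]$ and $a\in Y$, restricting $b$ to $Y$ changes the fraction $\omega(j,a)$ by at most $1/\Delta$.

(T3) Every frame has $s_{\min}(\mathbf A),\,s_{\min}(\mathbf B)\ge\beta^{-5}\sqrt m$.

Since $k^2h\le1$, (T1) fails with probability at most $e^{-c\ell^2}$. By Hoeffding's inequality for sampling without replacement, (T2) fails with probability at most $2N^2e^{-k/\Delta^2}$.

For (T3), fact (F1) shows that $2m$ independent points from $\mu$ have $s_{\min}\le2\beta^{-5}\sqrt m$ with probability at most $(C\beta^{-5})^m$. The factor $2$ absorbs the rounding. There are at most $(e\beta)^{2m}$ subsets of $Y$ of size $2m$. Given $(x,y)\in\Omega$, a fixed set of $2m$ indices of $x$ occurs in a frame with probability at most $(2\Delta k/N)^{2m}$, and $\binom N{2m}(2\Delta k/N)^{2m}\le(e\Delta\beta)^{2m}$. So $\Omega$ holds and (T3) fails with probability at most $(C\Delta^2\beta^{-3})^m\le1/\beta$.

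As $|W|\le2L^4|H(y_Y)|_\infty$, atypical sets $Y$ contribute at most $CL^4(L/\beta+N^2e^{-c\ell^2})=o(1)$ to $\E W$.

\subsection{The overlap comes from a single correspondence}

Given a map $\chi:Y\to[N]$, say that $\{a,b\}$ {\em agrees under $\chi$} if $\chi(a)\ne\chi(b)$ and $t(y_a,y_b)$ shares a bin with $t(x_{\chi(a)},x_{\chi(b)})$.

\begin{lemma}\label{lem:map}
On $\Omega$, for typical $Y$, there is a map $\chi$ under which a fraction at least $W-o(1)$ of the pairs of $Y$ agree.
\end{lemma}

\begin{proof}
A {\em coincidence} consists of a pair $\{i,j\}\subset J$ of $x$ and a pair $\{a,b\}\subset Y$ of $y$ that lie in the same bin. There are at least $W\binom k2$ coincidences. By (T1), each $\{i,j\}$ is in at most $2L$ of them. We discard $o(k^2)$ coincidences in three steps.

{\em Step 1: coincidences away from matches.} A coincidence is {\em rooted at $j$} if $(j,a)$ or $(j,b)$ is a match. Call $j$ {\em loose} if at least $k/L^3$ of its coincidences are not rooted at $j$. View these as triples $(i,a,b)$. An index of $J$ is in at most $2L$ triples. An index of $Y$ is in at most $2kL/\Delta$ triples, by (T2) and Lemma~\ref{lem:coll}(b).

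Keep each element of $J$ and of $Y$ independently with probability $L^{-7}$. Let $I$ be the kept part of $J$, and let $\zeta$ list the kept, rounded points of $y_Y$. For a loose $j$, the number $Z$ of triples that are kept satisfies
\[
\E Z\ge k/L^{24}\ge4mL,\qquad \mathrm{Var}\,Z\le(6kL/\Delta)\,\E Z .
\]
By Chebyshev's inequality, $Z\ge2mL$ with probability at least $1/2$. The kept triples then involve at least $m$ distinct indices $i$, so $x_j\in D_2(I,B(\zeta))$. By Lemma~\ref{lem:count}, the number of loose indices is at most
\[
2(L+1)\,\E(|I|+\#\zeta)\le Ck/L^4 .
\]
Each is in at most $2L|J|=2kL^3$ coincidences. The other indices have at most $|J|k/L^3=k^2/L$ unrooted coincidences in total. Thus all but $Ck^2/L$ coincidences are rooted at both $i$ and $j$.

{\em Step 2: a graph on the matches.} At most $4k\Delta^2L=o(k^2)$ coincidences have $i$ and $j$ matched to the same index of $Y$. In all the others we can name the indices so that $(i,a)$ and $(j,b)$ are matches. Join these two elements of $\mathcal P$ by an edge. Distinct coincidences give distinct edges. Call a match {\em rich} if its degree is at least $k/(\Delta L)$. At most $2k^2/L$ edges have an end that is not rich.

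{\em Step 3: few indices of $Y$ have two rich matches.} A greedy choice among the neighbors of a rich match finds $k/(4\Delta^2L)$ of them with distinct first and distinct second indices. Keep each element of $\mathcal P$ with probability $\Delta^2L^2/\beta$. On average at least $mL/4$ of those neighbors are kept. By the Chernoff and Markov inequalities, there is a set $F\subset\mathcal P$ with $|F|\le s_0$ that contains a frame of neighbors of every rich match.

Suppose that $(j,b)$ and $(j',b)$ are rich and $j\ne j'$. Let $(\mathbf A,\mathbf B)$ and $(\mathbf A',\mathbf B')$ come from their frames in $F$, and take $y_b$ rounded. Every entry of $\mathbf By_b-\mathbf Ax_j$ and of $\mathbf A'x_{j'}-\mathbf B'y_b$ is at most $\sqrt m\,h$ in absolute value. By (T3),
\[
|y_b-\mathbf B^+\mathbf Ax_j|,\ |x_{j'}-(\mathbf A')^+\mathbf B'y_b|\le\beta^5\sqrt{2m}\,h .
\]
By (i), $\|\mathbf B'\|\le Cm$, so $\|(\mathbf A')^+\mathbf B'\|\le C\beta^5\sqrt m$. Therefore $|x_{j'}-Qx_j|\le\beta^{11}mh$ for some $Q\in\mathcal Q(F)$.

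Take a maximal family of disjoint such pairs $(j,j')$ that avoid $F$. By Lemma~\ref{lem:copy}, this family and $F$ together involve at most $3s_0L$ indices, and every such pair contains one of them. Hence at most $6\Delta s_0L$ indices $b$ have two rich matches. The number of edges at their matches is at most
\[
6\Delta s_0L\cdot2\Delta\cdot|\mathcal P|\le96\,k^2L^3/\Delta=o(k^2).
\]

For every other $b$, let $\chi(b)$ be the first index of its rich match, if it has one. Define $\chi$ arbitrarily elsewhere. Each remaining edge joins $(\chi(a),a)$ to $(\chi(b),b)$. So distinct remaining edges give distinct pairs that agree under $\chi$.
\end{proof}

By Eq.~\eqref{eq:W} and Lemma~\ref{lem:map}, the fraction of pairs of $Y$ that agree under $\chi$ tends to one in probability. Then all but $o_P(k)$ indices $a\in Y$ agree with at least $3/4$ of the others. For these, (T2) gives $\omega(\chi(a),a)\ge2/3$, and hence $\chi(a)=\pi(a)$. Thus almost all pairs of $Y$ agree under $\pi$. Since $Y$ is a uniform subset independent of $(x,y,\pi)$, we conclude that
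\begin{equation}\label{eq:agree}
|t(y_a,y_b)-t(x_{\pi(a)},x_{\pi(b)})|\le h
\end{equation}
for all but $o_P(N^2)$ pairs of $[N]$.

\subsection{From matrix entries to points}

Choose $\delta\to0$, with $\delta\ge1/N$, so slowly that w.h.p.\ Eq.~\eqref{eq:agree} fails for at most $\delta^2N^2/2$ pairs. Let $S$ be the set of indices that are in at most $\delta N$ failing pairs. Then $|S|\ge(1-\delta)N$.

By (i), (F2) and a union bound, w.h.p.\ every set of at most $2\delta N$ points of $x$, or of $y$, forms a matrix of norm $o(\sqrt N)$. By (i) and (F1), w.h.p.\ the matrix of all points of $x$ has $s_{\min}\ge c\sqrt N$. Let $\mathbf A$ and $\mathbf B$ now have rows $x_{\pi(a)}$ and $y_a$ for $a\in S$. It follows that $s_{\min}(\mathbf A)\ge c\sqrt N$.

Take $O$ from (F3) and put $\mathbf D=\mathbf B-\mathbf AO$. Then
\[
\mathbf B\mathbf B^\top-\mathbf A\mathbf A^\top=\mathbf D\mathbf B^\top+\mathbf AO\mathbf D^\top .
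\]
The entries that obey Eq.~\eqref{eq:agree} have Frobenius norm at most $N\sqrt m\,h$. The other entries, including the diagonal, number at most $2\delta N$ in each row and column. We bound $\mathbf D\mathbf B^\top$ on them row by row, and $\mathbf AO\mathbf D^\top$ column by column. This gives Frobenius norm $o(\sqrt N)\|\mathbf D\|_F$. Hence
\[
c\sqrt N\,\|\mathbf D\|_F\le N\sqrt m\,h+o(\sqrt N)\,\|\mathbf D\|_F ,
\]
which proves Theorem~\ref{thm:rigid}.\hfill$\square$

\section{Adding the sampling noise}\label{app:noise}

\subsection{The law of the loadings}

We now prove Theorem~\ref{thm:main}(a). Put $x_p=\sqrt{m+\sigma^2}\,w_p$, and let $\mu$ be its law. Then $t(x_p,x_q)=\nu\ip{w_p}{w_q}$, where $\nu=(m+\sigma^2)/\sqrt m$ is of order $\sqrt m$. With $\lambda=(|v|^2+\sigma^2)/(m+\sigma^2)$, we have $x=v/\sqrt\lambda$. A change of variables gives
\[
\frac{d\mu}{d\gamma}=(1+\SNR)\,\lambda^{m/2+1}e^{-|v|^2(1-1/\lambda)/2}.
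\]
Here $|v|^2(1-1/\lambda)=m(\lambda-1)+\sigma^2(\lambda-1)^2/\lambda$. The ratio is therefore at most $(1+\SNR)\lambda(\lambda e^{1-\lambda})^{m/2}\le2(1+\SNR)$. Since $|x|^2\le m+\sigma^2$, condition (i) holds.

Let $w$ have the law of $w_p$. As $m\ge2$, we have $\E|w|^{-1}\le C$. We claim that, for any $u\in\mathbb R^m\setminus\{0\}$ and $u_0\in\mathbb R$, the variable
\begin{equation}\label{eq:lin}
\nu\big(\ip uw+u_0\sqrt{1-|w|^2}\big)
\end{equation}
has a density of total variation at most $C/|u|$.

For $m\ge3$, condition on $|w|$. The variable is then an affine function of one coordinate of a uniform point on a sphere. Its density is unimodal with maximum at most $C/(|u||w|)$, and we average over $|w|$. For $m=2$, the point $(w,\sqrt{1-|w|^2})$ has a fixed smooth density on the sphere $S^2$. The density of its projection on any axis is $2\pi$ times the average over a parallel, which is a Lipschitz function of the latitude. This proves the claim. Taking $u_0=0$ and averaging over $u$ gives (ii), so $\mu$ is admissible.

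\subsection{The noise barely changes the fluctuations}

In an orthonormal basis adapted to the column space of $\mathbf U$,
\[
X_p=\big((\mathbf U^\top\mathbf U)^{1/2}v_p+\sigma n_p,\ \sigma r_p\big),
\]
with independent standard Gaussian $n_p\in\mathbb R^m$ and $r_p\in\mathbb R^{T-m}$. Let $\tilde v_p$ be the first component divided by $|r_p|$. Put $\tilde w_p=\tilde v_p/\sqrt{|\tilde v_p|^2+\sigma^2}$, $a_p=\sqrt{1-|\tilde w_p|^2}$ and $e_p=r_p/|r_p|$. Then, exactly,
\begin{equation}\label{eq:rep}
c_{pq}=\ip{\tilde w_p}{\tilde w_q}+a_pa_q\ip{e_p}{e_q}.
\end{equation}
The $e_p$ are independent uniform unit vectors, and they are independent of $(\mathbf U,w,\tilde w)$.

Given $\mathbf U$ and $|r_p|$, the vector $\tilde v_p$ is centered Gaussian with covariance $\Sigma=(\mathbf U^\top\mathbf U+\sigma^2\mathbf I)/|r_p|^2$. By Pinsker's inequality, its total variation distance from $\gamma$ is at most $\min(1,C\|\Sigma-\mathbf I\|_F)$. Let $d_{\mathbf U}$ be the mean of this bound given $\mathbf U$. Since $\E\|\mathbf U^\top\mathbf U/T-\mathbf I\|_F^2=m(m+1)/T$ and $|r_p|^2$ is $\chi^2_{T-m}$, we get $\E d_{\mathbf U}^2\le Cm^2/T$.

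Let $\Lambda\le\ell$ be any sequence of integers tending to infinity, and set $h=2\Lambda\nu T^{-1/2}$. For $\kappa$ large enough, the conditions of Theorem~\ref{thm:rigid} on $m$ and $h$ hold. The vector $\hat H=\sum_{p<q}\Phi(\nu c_{pq})$ is a function of the observed histogram. Put $\Xi_{pq}=\Phi(\nu c_{pq})-\Phi(t(x_p,x_q))$.

By Eq.~\eqref{eq:noise}, the two arguments differ by $O_P(h/\Lambda)$. Together with (ii), this gives $\E|\Xi_{12}|^2\to0$. Next condition on $\mathbf U$, $v_1$ and $X_1$. Replacing $\tilde w_2$ in Eq.~\eqref{eq:rep} by a copy of $w$ costs at most $d_{\mathbf U}$ in total variation, and it produces a mixture of variables of the form \eqref{eq:lin}. By Eq.~\eqref{eq:bv}, the conditional mean of $\Xi_{12}$ has norm at most
\[
\xi=2d_{\mathbf U}+\min(1,Ch/|\tilde w_1|)+\min(1,Ch/|w_1|).
\]
We have $\xi\le4$ and $\E[\xi\,|\,\mathbf U]\le C(d_{\mathbf U}+h)$. The columns $(v_p,X_p)$ are i.i.d.\ given $\mathbf U$. Separating equal, adjacent and disjoint pairs, we find
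\begin{multline*}
\E|\hat H-H(x)|^2\le o(N^2)+CN^3(h+m/\sqrt T)\\+CN^4(h^2+m^2/T)=o(N^2).
\end{multline*}

Let $y$ be the rescaled posterior draw. It has the same joint law with the histogram as $x$ does. So $y$ is an i.i.d.\ sample from $\mu$, and $|H(x)-H(y)|=o_P(N)$. Theorem~\ref{thm:rigid} and Markov's inequality give $\err(\hat w)\le C\Lambda\sqrt{m/T}$ w.h.p. The estimator does not depend on $\Lambda$, which may diverge arbitrarily slowly. This proves Theorem~\ref{thm:main}(a).\hfill$\square$

\section{Limits on the information in the unordered list}\label{app:lower}

\subsection{Reduction to a vector of counts}

Put $M=\binom N2$ and $G=\lceil\ell^3\sqrt{T/m}\,\rceil$.

\begin{lemma}\label{lem:lower}
Let $m\le N$ and $T\ge3N$. Let $\hat w$ be a possibly randomized function of the unordered list of correlations. For any measurable set $\mathcal S$,
\begin{multline*}
\Prob\big((\hat w,w)\in\mathcal S\big)\le o(1)\\+e^{CN}\binom{M+G}G\sup_u\Prob\big((u,w)\in\mathcal S\big),
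\end{multline*}
where the supremum is over deterministic guesses $u$.
\end{lemma}

\begin{proof}
We use Eq.~\eqref{eq:rep}. Gaussian tail bounds show that, w.h.p.\ for all $p\ne q$,
\begin{gather*}
|X_p|^2\le CTm\ell,\qquad |r_p|^2\ge T/2,\\
|\ip{v_p}{v_q}|\le C\ell\sqrt m,\quad |c_{pq}-\ip{w_p}{w_q}|\le C\sqrt{\ell/T}.
\end{gather*}
Hence $a_p^2\ge c/\ell$ and $|c_{pq}|\le c_*:=C\ell/\sqrt m$. Since $T-m\ge2N$, w.h.p.\ every $e_q$ is also at distance at least $1/2$ from the span of its predecessors. Call the event defined by these last three properties {\em good}.

Condition on $(w,\tilde w)$, and reveal the $c_{pq}$, $p<q$, in order of $q$ and then of $p$. Let $b_{ql}$ be the coordinates of $e_q$ in the Gram--Schmidt basis of $e_1,e_2,\dots$. Then
\[
\ip{e_p}{e_q}=\sum_{l<p}b_{pl}b_{ql}+b_{pp}\Big(1-\sum_{l<p}b_{ql}^2\Big)^{1/2}\eta .
\]
Here $\eta$ is independent of the past. It is one coordinate of a uniform unit vector in dimension $n=T-m-p+1\ge N$. So $c_{pq}=c_0+\lambda\eta$ with $c_0,\lambda$ determined by the past, and $\lambda\ge c/\ell$ on the good event.

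Write $\varphi_v$ for the centered Gaussian density of variance $v$. The density of $\eta$ is proportional to $(1-\eta^2)^{(n-3)/2}$, with a prefactor of at most $\sqrt{(n-1)/2\pi}$. It is therefore at most $(1+C/N)\varphi_{1/(n-3)}$. Thus, on the good event, the conditional density of $c_{pq}$ is at most $(1+C/N)\varphi_v(t-c_0)$ for some $v\ge2s^2$, where $s=c/(\ell\sqrt T)$.

Now discretize the convolution $\varphi_v=\varphi_{v-s^2}*\varphi_{s^2}$ on a grid of spacing $s/\sqrt\ell$. As functions of the integration variable, both the integrand and the weight $\varphi_{v-s^2}$ are multiples of Gaussians of variance at least $s^2/2$. By Poisson summation, their Riemann sums have relative error $O(e^{-\pi^2\ell})$. Hence
\[
\varphi_v(t-c_0)\le(1+N^{-9})\sum_g\rho_g\,\varphi_{s^2}(t-g)
\]
for a probability vector $\rho$ on the grid that depends on the past. Take $c_*$ to be a grid point, and move all weight beyond $\pm c_*$ to $\pm c_*$. This only increases the right side for $|t|\le c_*$, and it leaves at most $G$ grid points.

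Define a surrogate model with the same $(w,\tilde w)$. At each step it draws $g$ from $\rho$ and outputs $g+sz$, with $z$ a fresh standard Gaussian. It uses $g=0$ if the past is incompatible with the good event. On the good event, the true joint density is at most $(1+C/N)^M\le e^{CN}$ times the surrogate density.

In the surrogate, give each grid point its own infinite sequence of standard Gaussians, independent of $(w,\tilde w)$. Whenever $g$ is drawn, use the next unused term of its sequence. The unordered list is then a function of these sequences and of the number of times each $g$ was drawn. There are at most $\binom{M+G}G$ such vectors of counts. For each fixed vector, the resulting estimate is independent of $w$. A union bound over the vectors completes the proof.
\end{proof}

\subsection{Sublinear number of features}

Fix a guess $u$ and $r\le1$. If $\err(u)\le r$, then for some $O$ in the net of (F4), at least $(1-\varepsilon)N$ of the points $Ow_p$ lie in $N$ fixed balls of radius $2r$. By Eq.~\eqref{eq:ball},
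\begin{equation}\label{eq:blind}
\Prob(\err(u)\le r)\le\Big(\frac Cr\Big)^{m^2/2}2^N\big[N(Cr)^m\big]^{(1-\varepsilon)N}.
\end{equation}
Under the hypotheses of Theorem~\ref{thm:main}(b), $\binom{M+G}G\le e^{2\ell G}\le e^{CNm/\ell}$. Take $r=\delta N^{-1/m}$. Since $m=o(N)$, the right side of Eq.~\eqref{eq:blind} is at most $e^{-C'Nm}$, where $C'$ is as large as we wish for small $\delta$. Lemma~\ref{lem:lower} gives the first claim.

For the second, fix $u$ with all $|u_p|\le1$, and fix $O$ and $\pi$. By (i) and the Gaussian tail bound, $N^{-1}\sum_p\ip{u_{\pi(p)}}{Ow_p}$ exceeds $\delta$ with probability at most $C_0^Ne^{-\delta^2Nm/2}$. There are $N!\,(C/\delta)^{m^2/2}$ choices of $\pi$ and of $O$ in a $\delta$-net. When $\log N\ll m\ll N$, this number and all other prefactors are $e^{o(Nm)}$. This proves Theorem~\ref{thm:main}(b).

\subsection{Extensive number of features}

Put $g=(\tau-1)/2$ and $r=\ell\sqrt{m/T}=N^{-g+o(1)}$. Then $G=N^{g+o(1)}$, and
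\[
\log\binom{M+G}G\le\tfrac12N^2\ell\,\big[\max(g-2,0)+o(1)\big].
\]
The logarithm of the right side of Eq.~\eqref{eq:blind} is
\[
-\tfrac12N^2\ell\,\big[g\big(2(1-\varepsilon)q_V-q_V^2\big)+o(1)\big].
\]
The hypothesis on $\tau$ says that $0<g<2/(1-q_V)^2$, so $\max(g-2,0)<g(2q_V-q_V^2)$. For small $\varepsilon$, the bound of Lemma~\ref{lem:lower} therefore tends to zero. This proves Theorem~\ref{thm:main}(c).\hfill$\square$

\begin{thebibliography}{99}
\bibitem{FN} P. Fleig and I. Nemenman, Statistical properties of large data sets with linear latent features, arXiv:2111.04641.
\bibitem{BK} M. Boutin and G. Kemper, On reconstructing $n$-point configurations from the distribution of distances or areas, Adv. Appl. Math. \textbf{32}, 709 (2004).
\bibitem{GTT} S. J. Gortler, L. Theran, and D. P. Thurston, Generic unlabeled global rigidity, arXiv:1806.08688.
\bibitem{BEM} T. Bendory, D. Edidin, and O. Mickelin, The beltway problem over orthogonal groups, arXiv:2402.03787.
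\bibitem{Tsakiris} M. C. Tsakiris, Matrix recovery from permutations, Appl. Comput. Harmon. Anal. (2024).
\bibitem{Juhas} P. Juh\'as, D. M. Cherba, P. M. Duxbury, W. F. Punch, and S. J. L. Billinge, Ab initio determination of solid-state nanostructure, Nature \textbf{440}, 655 (2006).
\bibitem{ES} D. Edidin and A. Suresh, Euclidean distance geometry and the orthogonal beltway problem, arXiv:2604.26030.
\bibitem{HD} S. Huang and I. Dokmani\'c, Reconstructing point sets from distance distributions, arXiv:1804.02465.
\bibitem{JH} K. Jaganathan and B. Hassibi, Reconstruction of integers from pairwise distances, arXiv:1212.2386.
\bibitem{Pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle (1980--1981), expos\'e 5.
\bibitem{BMS} J. Balogh, R. Morris, and W. Samotij, Independent sets in hypergraphs, J. Amer. Math. Soc. \textbf{28}, 669 (2015).
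\bibitem{ST} D. Saxton and A. Thomason, Hypergraph containers, Invent. Math. \textbf{201}, 925 (2015).
\bibitem{HK} Y. Hur and Y. Khoo, Robust point matching with distance profiles, arXiv:2312.12641.
\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, Finding structure with randomness, SIAM Rev. \textbf{53}, 217 (2011).
\bibitem{DS} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol. 1 (North-Holland, 2001), p. 317.
\bibitem{Tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht, Low-rank solutions of linear matrix equations via Procrustes flow, arXiv:1507.03566.
\bibitem{Szarek} S. J. Szarek, Metric entropy of homogeneous spaces, Banach Center Publ. \textbf{43}, 395 (1998).
\end{thebibliography}

\end{document}
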